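# Generalised Rabin(1) synthesis from a single lemma

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ehlers's theorem that a specification

$$(a_1 \wedge \ldots \wedge a_{n_a}) \rightarrow (g_1 \wedge \ldots \wedge g_{n_g})$$

whose assumptions and guarantees are deterministic one-pair Rabin automata has an equivalent deterministic parity automaton with at most five colours. As in the original result, this automaton is the product of the given ones with a control structure of quadratic size. The proof consists of three applications of one elementary lemma, followed by the distributive law. We also give a direct reduction from SAT for the accompanying negative result: unless $P = NP$, no polynomial-time construction of this shape exists once two Rabin pairs per conjunct are allowed.

## 1 Introduction

Reactive synthesis asks for a finite state system that satisfies a specification whatever input it receives. For linear-time temporal logic, the problem has doubly-exponential complexity (Pnueli and Rosner, 1989), which has motivated the study of restricted specifications. The best-known class is generalised reactivity(1) (Piterman et al., 2006), in which a conjunction of Büchi assumptions implies a conjunction of Büchi guarantees.

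Ehlers (2010, 2011) extended this class to conjuncts given as deterministic Rabin automata with one pair. He runs the automata in parallel, adds two counters and a bit, and obtains a parity automaton with five colours. The bit has its own rules for being set and cleared. Correctness is shown by following the counters and the bit through five cases, according to which part of the specification fails. Using the hardness of generalised parity games (Chatterjee et al., 2007), he also shows that the approach does not extend to two pairs unless $P = NP$.[^1]

Today, the positive result can also be derived from general methods. One can compute the Zielonka tree (Zielonka, 1998) of the acceptance condition and appeal to the correctness of the associated parity automaton (Casares et al., 2020); Hausmann et al. (2023) use these trees to solve games symbolically. A constant number of colours also follows from the register construction of Doyen and Guha (2026) for combining two parity conditions. Both routes go through a general construction that needs a correctness proof of its own.

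In this paper, we show that the classical round-robin pointer for intersecting Büchi conditions suffices. Our control structure consists of three such pointers, all obeying the same rule. Unless a co-Büchi assumption raises colour 4, the colour of a state is the number of the highest pointer that advances. Whether a pointer advances infinitely often has an exact description that is valid on every run, so no cases need to be distinguished. The product shape and the roles of the five colours are taken from Ehlers. Our change is to replace his bit by a further pointer, which removes both the separate reasoning about the bit and the case analysis.

Section 2 fixes the notation, and Section 3 proves the lemma on pointers. Section 4 contains the construction and completes the proof of the main theorem. Section 5 proves the negative result without any hardness theorem for games. Section 6 shows that a small modification matches the size of the Zielonka tree automaton, and Section 7 concludes.

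[^1]: Our comparisons refer to the second revision of Ehlers (2010). The author's online notes on the 2011 paper point to his thesis (Ehlers, 2013, Section 12.5) for simplifications of parts of that paper. We have not consulted the thesis.

## 2 Preliminaries

**Automata** A *transition structure* $(Q, \Sigma, q_0, \delta)$ has a finite state set $Q$, a finite alphabet $\Sigma$, an initial state $q_0$ and a function $\delta : Q \times \Sigma \to Q$. Every word in $\Sigma^\omega$ thus has exactly one run; all automata in this paper are deterministic.

A *Rabin automaton* is a transition structure with a set of pairs $(F,G)$ of state sets. It accepts if, for some pair, the run eventually stays in $F$ and visits $G$ infinitely often. *Büchi* and *co-Büchi automata* are the one-pair automata that impose only the requirement on $G$ or only the one on $F$, respectively. A *parity automaton* assigns a natural number, its *colour*, to each state, and accepts if the largest colour seen infinitely often is even.

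**Events** An *event* along a run is a property of its positions. It *recurs* if it holds at infinitely many positions. We identify a set of states with the event of being in that set, and the truth values with $0$ and $1$. By $\mathbb{Z}_r$ we denote $\{0, \ldots, r-1\}$ with addition modulo $r$.

**Control structures** The *parallel composition* of transition structures over a common alphabet is their product, with all components reading the same word. A *control structure* is an additional finite deterministic component that may also read the states of the others. Its size is its number of states.

**Synthesis** Let $\Sigma = 2^{AP_I \uplus AP_O}$ for sets $AP_I$ and $AP_O$ of input and output propositions. A specification is *realisable* if some Mealy machine with these inputs and outputs produces only words that satisfy it. A parity automaton induces a parity game with the same colours, in which the environment chooses the input part of each letter and the system then chooses the output part. The system wins if and only if the language of the automaton is realisable, and a positional winning strategy yields a Mealy machine (see Grädel et al., 2002). The task is therefore to construct the automaton.

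## 3 Obtaining one event from several

A *pointer* over a list of events waits for the event it points to and then advances to the next one, cyclically. This is the usual device for intersecting Büchi conditions (Choueka, 1974). Bloem et al. (2010) also use it for generalised reactivity games.

**Lemma 1.** *Let $X_0, \ldots, X_{r-1}$ be events, $r \geq 1$. Starting from any $p_0 \in \mathbb{Z}_r$, define*

$$E(t) = X_{p_t}(t), \qquad p_{t+1} = p_t + E(t).$$

*Then $E$ recurs if and only if all of $X_0, \ldots, X_{r-1}$ recur.*

*Proof.* At successive positions where $E$ holds, the pointer has consecutive values modulo $r$. So if $E$ recurs, each value $p$ is taken at infinitely many of these positions, and $X_p$ holds there. If $E$ does not recur, then from some position on $E$ is false and the pointer has a fixed value $p$. From there on, $X_p$ is false. □

## 4 Building the parity automaton from three pointers

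Consider a specification

$$\psi = (a_1 \wedge \ldots \wedge a_{n_a}) \rightarrow (g_1 \wedge \ldots \wedge g_{n_g})$$

whose conjuncts are Büchi, co-Büchi or one-pair Rabin automata. Let $(Q, \Sigma, q_0, \delta)$ be their parallel composition, and regard their sets $F$ and $G$ as subsets of $Q$. We name these sets as follows:

- $A_0, \ldots, A_{m-1}$ are the sets $G$ of the assumptions, and $B$ is the union of their sets $Q \setminus F$.
- $C_0, \ldots, C_{n-1}$ are the sets $G$ of the guarantees, and $D$ is the union of their sets $Q \setminus F$.

If one of the two lists is empty, we let it consist of the single set $Q$. Thus $1 \le m \leq \max(1,n_a)$ and $1 \le n \leq \max(1,n_g)$.

The parity automaton $\mathcal{P}$ has the following components:

- The states are the tuples $(q,i,j,k) \in Q \times \mathbb{Z}_m \times \mathbb{Z}_n \times \mathbb{Z}_2$, and $(q_0,0,0,0)$ is initial.
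- In the state $(q,i,j,k)$, we evaluate four events:

$$E_1 = [q \in A_i], \qquad E_2 = [q \in C_j], \qquad E_3 = \begin{cases} E_1 & \text{if } k = 0, \\ [q \in D] & \text{if } k = 1, \end{cases} \qquad E_4 = [q \in B].$$

- The successor of this state on a letter $x$ is $(\delta(q,x),\; i + E_1,\; j + E_2,\; k + E_3)$.
- Its colour is the largest $c$ for which $E_c$ holds, or $0$ if there is none.

### 4.1 Correctness of the construction

Fix a word and consider its run. Let $\mathsf{A}$ and $\mathsf{C}$ be the statements that all $A_i$ recur and that all $C_j$ recur. Let $\mathsf{B}$, $\mathsf{D}$ and $e_c$ be the statements that $B$, $D$ and $E_c$ recur. A finite union recurs if and only if one of its members does. Hence the assumptions together say $\mathsf{A} \wedge \neg\mathsf{B}$, and the guarantees together say $\mathsf{C} \wedge \neg\mathsf{D}$.

The components $i$, $j$ and $k$ are pointers over the lists $(A_0, \ldots, A_{m-1})$, $(C_0, \ldots, C_{n-1})$ and $(E_1, D)$. Lemma 1 and the definition of $E_4$ give

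$$e_1 = \mathsf{A}, \qquad e_2 = \mathsf{C}, \qquad e_3 = \mathsf{A} \wedge \mathsf{D}, \qquad e_4 = \mathsf{B}. \tag{1}$$

Events that do not recur eventually cease, so the largest colour seen infinitely often is the largest $c$ for which $e_c$ holds, or $0$ if there is none. The word is rejected if and only if this number is 3 or 1, that is, if and only if

$$\neg e_4 \wedge \big(e_3 \vee (e_1 \wedge \neg e_2)\big). \tag{2}$$

Substituting (1) and factoring out $\mathsf{A}$ turns (2) into

$$\neg\mathsf{B} \wedge \big((\mathsf{A} \wedge \mathsf{D}) \vee (\mathsf{A} \wedge \neg\mathsf{C})\big) \;=\; (\mathsf{A} \wedge \neg\mathsf{B}) \wedge \neg(\mathsf{C} \wedge \neg\mathsf{D}),$$

which is the negation of $\psi$. This proves the main theorem.

**Theorem 1** (Ehlers, 2010). *Let the conjuncts of $\psi$ be deterministic Büchi, co-Büchi or one-pair Rabin automata. Then the words satisfying $\psi$ are exactly those accepted by a deterministic parity automaton with colours in $\{0, \ldots, 4\}$. This automaton can be taken to be $\mathcal{P}$, the parallel composition of the given automata with a control structure of size $2mn$.*

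In particular, synthesis from $\psi$ reduces to solving a parity game with at most five colours. For $n_1$ Büchi assumptions and $n_3$ Büchi guarantees, the original control structure has size $2(n_1+1)(n_3+1) \geq 2mn$. The suitability for symbolic implementation is also retained, as the given automata run unchanged and each pointer is updated by a conditional increment.

The argument never has to ask whether two events coincide or which of them comes first. For a bit that is set by one event and cleared by another, such questions of timing matter.[^2]

[^2]: As printed in the second revision of Ehlers (2010), the update of the bit tests the co-Büchi guarantees in the successor state, where the accompanying proof needs the current state. Take one Büchi assumption with only accepting states, and one co-Büchi guarantee that is in a rejecting state exactly at the even positions. The printed rule makes the bit false at all even positions, so colour 3 never occurs and the word is wrongly accepted. Testing the current state repairs this slip.

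## 5 On conjuncts with two or more Rabin pairs

By a *product reduction* we mean a polynomial-time algorithm that takes a specification and describes a parity automaton of the following shape. Its transition structure is the parallel composition of the conjuncts with a control structure of size polynomial in $n_a + n_g$, and successors and colours can be evaluated in polynomial time. The reduction is *correct* if the system wins the induced game exactly when the specification is realisable. It need not preserve the language.

The following is Theorem 2 of Ehlers (2010), without its restriction to a constant number of colours.

**Theorem 2.** *Unless $P = NP$, there is no correct product reduction for specifications whose conjuncts are deterministic Rabin automata with at most two pairs, and hence none for any larger number of pairs. The same holds if correctness is defined by non-emptiness of the parity automaton in place of winning its game.*

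We keep Ehlers's idea of giving all conjuncts the same transition structure. We combine it with an encoding of truth assignments by recurring events, which goes back to Emerson and Lei (1987).

*Proof.* Let $\varphi$ be a formula in conjunctive normal form with $r$ variables, and let $\Lambda$ be the set of the $2r$ literals. After adding unused variables, $r$ is a power of two, so we can take $\Lambda$ as the output alphabet $2^{AP_O}$. There are no inputs and no assumptions. Let $T$ be the transition structure with state set $\Lambda$ that stores the last letter read, with any fixed initial state. On $T$, we define the following guarantees:

- For each clause $K \subseteq \Lambda$, some literal of $K$ recurs. This is the pair $(\Lambda, K)$.
- For each variable $x$, the literals $x$ and $\neg x$ do not both recur. These are the pairs $(\Lambda \setminus \{x\}, \Lambda)$ and $(\Lambda \setminus \{\neg x\}, \Lambda)$.

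If a word meets all guarantees, its recurring literals extend to an assignment that satisfies $\varphi$. Conversely, a machine that cycles through the true literals of a satisfying assignment meets all guarantees. So the specification is realisable if and only if $\varphi$ is satisfiable.

Apply a correct product reduction. All copies of $T$ are always in the same state, so the reachable part of the resulting automaton can be built in polynomial time. As there are no inputs, the system wins if and only if the automaton is non-empty. This holds if and only if some reachable state of even colour lies on a cycle that contains no larger colour, which graph search decides in polynomial time. Thus SAT is in $P$. □

## 6 On the size of the control structure

For completeness, we show that the elementary route loses nothing against the Zielonka tree automaton. This section is not needed for the two theorems.

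Modify $\mathcal{P}$ by setting $j$ to $0$ whenever the new value of $k$ is $0$. The pair $(j,k)$ then takes at most $n+1$ values. The events $E_1$, $E_3$ and $E_4$ are unaffected, and the value of (2) depends on $e_2$ only if $e_1 \wedge \neg e_3$ holds. In that case $k$ is eventually constant. Its final value is 1, since $E_3$ agrees with the recurring event $E_1$ while $k = 0$. The resets therefore stop, and Lemma 1, applied to the rest of the run, again gives $e_2 = \mathsf{C}$. The language is thus unchanged.

**Corollary 3.** *For the specifications of Theorem 1, five colours and a control structure of size $m(n+1)$ suffice.*

To compare, regard the $A_i$, the $C_j$, $B$ and $D$ as independent letters. In the Zielonka tree of $\psi$, the only child of the root omits $B$. Below it are $m$ leaves, each omitting one $A_i$, and one node omitting $D$. That node has $n$ children, each omitting one $C_j$ and leading to $m$ leaves. The Zielonka tree automaton has one state per leaf (Casares et al., 2020), so it also has $m(n+1)$ states.

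## 7 Conclusion

A generalised Rabin(1) specification is a parity condition over the four statements $\mathsf{A}$, $\mathsf{C}$, $\mathsf{A} \wedge \mathsf{D}$ and $\mathsf{B}$, in increasing order of priority. Each of them is a conjunction of Büchi conditions, which a pointer turns into a single recurring event. This is all that the five-colour theorem requires. With a second Rabin pair, a conjunct can forbid two events from both recurring, and that is enough to encode SAT even without an environment.
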